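# A SHORT PROOF OF A CORRECTED LIMIT THEOREM FOR DISCONTINUITY POINT ESTIMATION IN GENERALIZED LINEAR MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The main theorem of Huh (2004) asserts that the difference of two one-sided local constant fits, rescaled near a discontinuity point, converges to a Brownian motion with drift. That theorem is false as stated, and it fails in the first simulation model of the same paper. We prove a corrected theorem under Huh's assumptions, for every kernel of bounded variation that is right-continuous at zero. The limit is a sum over Poisson points. The proof uses an exact identity, monotonicity and the Poisson limit of the binomial law, and needs no tightness criterion. Under the same conditions we recover the rate $n^{-1}$ for the location and the normal limit for the jump size. The limit law of the location estimator is not determined.

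*AMS 2000 subject classifications.* Primary 62G08, 62J12; Secondary 62G20.
*Keywords.* Bounded variation, compound Poisson process, jump size, one-sided kernel, rate of convergence.

## 1. INTRODUCTION

Let $(X_j,Y_j)$, $j=1,\dots,n$, be independent copies of $(X,Y)$, where $X$ has density $f$ on $[0,1]$. Let the law $P_x$ of $Y$ given $X=x$ have density

$$\exp\{y\eta(x)-b(\eta(x))+c(y)\} \tag{1.1}$$

with respect to a fixed measure. A jump of $\eta$ at $\tau$ produces a jump $\Lambda$ in the regression function $m=b'\circ\eta$. To locate it, one maximizes the difference $\widehat\Lambda(x)$ between right and left local constant fits with kernel $K$ and bandwidth $h$.

Theorem 3.1 of Huh (2004) states that, for a fixed jump,

$$\varphi_n(z)=nh\Big\{\widehat\Lambda\Big(\tau+\frac zn\Big)-\widehat\Lambda(\tau)\Big\} \tag{1.2}$$

converges weakly to $-\Lambda K(0)|z|+\sigma W(z)$, with $W$ a two-sided Brownian motion. **This statement is false, so it cannot be reproved as it stands.** The number of observations between $\tau$ and $\tau+z/n$ stays bounded in probability, and each contributes a term of order one to (1.2). We disprove the statement and find the true limit of the same process. Our one added assumption is that $K$ has bounded variation and is right-continuous at zero, which is less regularity than the original proof tacitly uses.

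Differences of one-sided smoothers were studied by Müller (1992) and Loader (1996), and for regression discontinuity designs by Porter and Yu (2015). The closest earlier work is Grégoire and Hamrouni (2002). For local linear fits under a random design, they obtained a compound Poisson limit, the rate $n^{-1}$ and asymptotic normality. The Poisson nature of the limit is therefore their finding. We cite that paper from memory and have not compared its proofs with ours.

Compound Poisson limits are also familiar in parametric jump models; see Chan (1993), Seijo and Sen (2011) and Grønneberg *et al.* (2026). Arias-Castro and Zheng (2020) obtain a marked Poisson limit for templates with finitely many discontinuities.

Our simplification is to split the kernel into its continuous part and its jumps. The continuous part gives a linear combination of monotone processes, so a mean and a variance control it uniformly. Each jump gives exactly the functional that appears in the limit, evaluated at the few observations in a window of length $O(1/n)$. The limit theorem then needs no covariance calculation, Cramér–Wold device, tightness criterion or uniform rate for density estimators. The tools themselves are classical: Pólya's argument for monotone functions, Poisson approximation in total variation (see Reiss, 1993) and, for the rate, a geometric grid as in Etemadi (1981).

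Section 2 gives the assumptions and Section 3 the results. Section 4 works out the counterexample and locates the error in the original argument. Section 5 contains the proofs.

## 2. MODEL AND ESTIMATION

As in Huh's theorem, the link is canonical and the fit is locally constant. We understand (1.1) to mean that $b$ is finite on an open interval containing the closure of the range of $\eta$. This is automatic in Huh's setting, where the likelihood is defined for all real parameter values. With $0/0=0$, put

$$\widehat f_\pm(x)=\frac1{nh}\sum_{j=1}^nK\Big(\pm\frac{X_j-x}h\Big),\qquad \widehat m_\pm(x)=\frac1{nh\widehat f_\pm(x)}\sum_{j=1}^nK\Big(\pm\frac{X_j-x}h\Big)Y_j,$$

and $\widehat\Lambda=\widehat m_+-\widehat m_-$. Write $v(x)=\mathrm{Var}(Y|X=x)$. Huh's assumptions are the following.

**(A1)** For some $\tau\in(0,1)$, $\eta$ is Lipschitz on $[0,\tau)$ and on $[\tau,1]$, and $\eta(\tau)>\eta(\tau-)$.

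**(A2)** $K$ is nonnegative, vanishes outside $[0,1]$ and has integral one, and $K(0)>0$.

**(A3)** $h\to0$, $nh/\log n\to\infty$ and $nh^2\to0$.

**(A4)** $f$ is Lipschitz and bounded away from zero on $[0,1]$.

**(A5)** $v$ is bounded away from zero and is Lipschitz on each side of $\tau$.

**(A6)** For some $\epsilon>0$, every $P_x$ has a finite absolute moment of order $2+\epsilon$.

We add one more.

**(A7)** $K$ has finite total variation $V(K)$ on $\mathbb R$, and $K(0+)=K(0)$.

Some such condition is unavoidable. Changing the single value $K(0)$ to another positive number preserves (A2) and leaves each $\varphi_n(z)$ almost surely unchanged, but it changes the asserted limit. Huh uses right-continuity at zero in the proof of his Lemma 5.2, and a Lipschitz bound in the proof of his Lemma 5.3. Every kernel that is Lipschitz on $[0,1]$ satisfies (A7).

Apart from (A2) and (A7), the limit theorem needs only the following condition.

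**(B)** $h\to0$ and $nh\to\infty$; $f$ is bounded and is continuous at $\tau$, with $\lambda=f(\tau)>0$; $\sup_xE(Y^2|X=x)<\infty$; and $P_x$ converges in total variation to a law $P_\pm$ as $x\to\tau\pm$.

In model (1.1), condition (B) follows from (A1), (A3) and (A4). The densities converge pointwise as $x\to\tau\pm$, so Scheffé's lemma gives the convergence of $P_x$. Also $E(e^{tY}|X=x)=\exp\{b(\eta(x)+t)-b(\eta(x))\}$, whence

$$\sup_xE(e^{a|Y|}\,|\,X=x)<\infty\quad\text{for some }a>0. \tag{2.1}$$

Let $m_\pm$ and $v_\pm$ be the mean and variance of $P_\pm$. Then $\Lambda=m_+-m_-$, which is positive under (A1) and (A5).

Fix a closed interval $Q\subset(0,1)$ containing $\tau$. Since $\widehat\Lambda$ is discontinuous, it need not attain its supremum. We let $\widehat\tau$ be any measurable choice of a point in the closure of

$$\Big\{x\in Q:\ \widehat\Lambda(x)\ge\sup_Q\widehat\Lambda-\frac1{nh}\Big\}. \tag{2.2}$$

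This includes Huh's estimator, the infimum of the maximizers, whenever a maximizer exists.

## 3. ASYMPTOTIC PROPERTIES

Let $\mathcal S\subset[0,1]$ be the finite or countable set of discontinuities of $K$ as a function on $\mathbb R$. It contains $0$. The jump at $s\in\mathcal S$ is described by

$$J_s(t)=\begin{cases}0,&t<0,\\ K(s)-K(s-),&t=0,\\ K(s+)-K(s-),&t>0.\end{cases}$$

Take independent Poisson processes $\Pi_s$, $s\in\mathcal S\cup(-\mathcal S)$, of points $(t,y)\in\mathbb R^2$. The intensity of $\Pi_s$ is $\lambda\,dt\,P_{\operatorname{sgn}s}(dy)$ for $s\ne0$, and that of $\Pi_0$ is $\lambda\,dt\,P_{\operatorname{sgn}t}(dy)$. Define

$$R_s^\pm(z)=\sum_{(t,y)\in\Pi_{\pm s}}\{J_s(\pm(t-z))-J_s(\pm t)\}(y-m_\pm), \tag{3.1}$$

$$\varphi(z)=\frac1\lambda\sum_{s\in\mathcal S}\{R_s^+(z)-R_s^-(z)\}. \tag{3.2}$$

Only points with $t$ between $0$ and $z$ contribute to (3.1). Hence, for a constant $C$,

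$$E\sup_{|z|\le T}|R_s^\pm(z)|\le CT\,V(J_s). \tag{3.3}$$

Since $\sum_sV(J_s)\le V(K)$, the series (3.2) almost surely converges uniformly on bounded intervals.

If $K$ is continuous on $(0,\infty)$, only the term $s=0$ is present. Except at its jump times, that term is the two-sided compound Poisson process

$$\varphi^0(z)=-\frac{K(0)}\lambda\operatorname{sgn}(z)\sum_{\substack{(t,y)\in\Pi_0\\ t\text{ between }0\text{ and }z}}(2y-m_+-m_-). \tag{3.4}$$

For $\pm z>0$,

$$E\varphi^0(z)=-\Lambda K(0)|z|,\qquad \mathrm{Var}\,\varphi^0(z)=\frac{K(0)^2(4v_\pm+\Lambda^2)}\lambda|z|. \tag{3.5}$$

**THEOREM 3.1.** *Assume (A1)–(A7), or more generally (A2), (A7) and (B). Fix $0<T<\infty$. For each $n$, the sample and a copy $\varphi^{(n)}$ of $\varphi$ can be constructed on one probability space so that*

$$\sup_{|z|\le T}|\varphi_n(z)-\varphi^{(n)}(z)|\xrightarrow{p}0.$$

In particular, the finite-dimensional distributions converge, and the right-continuous versions converge weakly in the Skorokhod space $\mathcal D[-T,T]$. By (3.5), Huh's drift is correct. His limit law is not.

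**COROLLARY 3.1.** *Under (A1)–(A7), there is no $z\ne0$ for which $\varphi_n(z)$ is asymptotically normal. Thus the conclusion of Theorem 3.1 of Huh (2004) fails in every such model, whatever the value of $\sigma$.*

Two statistical conclusions that Huh drew from that theorem remain valid.

**THEOREM 3.2.** *Under (A1)–(A7), $n(\widehat\tau-\tau)=O_p(1)$ and*

$$\sqrt{nh}\{\widehat\Lambda(\widehat\tau)-\Lambda\}\xrightarrow{\mathcal D}N\Big(0,\ \frac{v_++v_-}\lambda\int_0^1K(u)^2du\Big).$$

Huh's limit law for $n(\widehat\tau-\tau)$ was derived from the Brownian limit, so that derivation is invalid. We do not give a replacement. The process (3.4) is constant between its jumps, so the argmax theorem for a unique maximizer does not apply.

## 4. NUMERICAL EXAMPLES

The first simulation model of Huh (2004) has uniform $X$, Bernoulli responses, and

$$\eta(x)=-3x+3\cdot1_{[x\ge1/2]},\qquad K(u)=\tfrac{15}8(1-u^2)^21_{[0\le u\le1]}.$$

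With $h=n^{-2/3}$, all of (A1)–(A7) hold. Here $\lambda=1$ and $m_++m_-=1$, so every summand in (3.4) is $\pm1$. The limit of $\varphi_n(z)$ is therefore concentrated on the lattice $\frac{15}8\mathbb Z$, with mass at least $e^{-|z|}$ at zero.

The original proof breaks at its Lemma 5.4, which claims Lyapounov's condition. In this example, for $z>0$, an observation falls in $(\tau,\tau+z/n)$ with probability $z/n$. Its summand then has absolute value tending to $15/8$. The Lyapounov sum thus has lower limit at least $z(15/8)^{2+\epsilon}>0$.

The terms with $s\ne0$ in (3.2) matter for common kernels. For $K=1_{[0,1]}$, observations also enter and leave abruptly at the outer ends of the two windows. This adds two independent centered compound Poisson processes to (3.4), and adds $(v_++v_-)|z|/\lambda$ to the variance.

## 5. PROOFS

Throughout, $L$ is a function of bounded variation that vanishes on $(-\infty,0)$ and is constant on $(1,\infty)$. The letter $\xi$ denotes a Borel function of $y$ of at most linear growth. Constants $C$ may depend on the model, $K$ and $\xi$. Put

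$$S_\pm(z;L,\xi)=\sum_{j=1}^nL\Big(\pm\frac{X_j-\tau-z/n}h\Big)\xi(Y_j),\qquad D_\pm(z;L,\xi)=S_\pm(z;L,\xi)-S_\pm(0;L,\xi).$$

Let $q(x)=f(x)\int\xi\,dP_x$, extended by zero outside $[0,1]$. By (B) and truncation of $\xi$, the function $q$ is bounded and tends to $q_\pm=\lambda\int\xi\,dP_\pm$ as $x\to\tau\pm$.

Write $\delta=z/(nh)$ and $d(u)=L(\pm(u-\delta))-L(\pm u)$. The substitution $x=\tau+hu$ and Fubini's theorem give

$$ED_\pm(z)=nh\int d(u)\,q(\tau+hu)\,du,\qquad nh\int|d|\le V(L)|z|, \tag{5.1}$$

$$\mathrm{Var}\,D_\pm(z)\le Cnh\int d^2\le CV(L)|z|\sup|d|. \tag{5.2}$$

**LEMMA 5.1.** *Assume (B). Then*

(a) $E\sup_{|z|\le T}|D_\pm(z;L,\xi)|\le CT\,V(L)$;

(b) *if $L$ is continuous,* $\sup_{|z|\le T}|D_\pm(z;L,\xi)\pm zL(\infty)q_\pm|\xrightarrow{p}0$.

PROOF. By the Jordan decomposition of $L$ and by $\xi=\xi^+-\xi^-$, we may take $L$ nondecreasing and $\xi\ge0$. By reflection it suffices to treat $D=D_+$. This process is nonincreasing and $D(0)=0$. Hence $\sup_{|z|\le T}|D(z)|\le D(-T)-D(T)$, and (5.1) gives (a).

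For (b), fix $z$. Uniform continuity of $L$ gives $\sup|d|\to0$, so $\mathrm{Var}\,D(z)\to0$. Since $\int d=-\delta L(\infty)$,

$$ED(z)+zL(\infty)q_+=nh\int_{-|\delta|}^{1+|\delta|}d(u)\{q(\tau+hu)-q_+\}\,du.$$

The range $u\le0$ contributes at most $C|z|\sup|d|\to0$. On the rest of the range, the expression in braces tends to zero uniformly, and (5.1) applies. Thus $D(z)\to-zL(\infty)q_+$ in probability. Applying this on a fine finite grid, and using monotonicity between grid points, gives uniformity. □

Let $\Pi_{n,s}$ be the point process formed by the points $(n(X_j-\tau-hs),Y_j)$, $j=1,\dots,n$.

**LEMMA 5.2.** *Assume (B), and let $F\subset\mathcal S\cup(-\mathcal S)$ be finite and nonempty. Restricted to $[-T,T]\times\mathbb R$, the family $(\Pi_{n,s})_{s\in F}$ converges in total variation to $(\Pi_s)_{s\in F}$.*

PROOF. Since $nh\to\infty$, the windows $|x-\tau-hs|\le T/n$, $s\in F$, are eventually disjoint. Record an observation in window $s$ as $(s,t,y)$, where $t=n(x-\tau-hs)$. The recorded points have mean measure

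$$\mu_n(\{s\}\times dt\times dy)=f(\tau+hs+t/n)\,dt\,P_{\tau+hs+t/n}(dy),\qquad |t|\le T.$$

By (B) and dominated convergence, $\mu_n$ tends in total variation to the intensity $\mu$ of the restricted Poisson family.

Write $|\mu|$ for total mass. The number of recorded points is binomial $(n,|\mu_n|/n)$, and this law tends in total variation to Poisson $(|\mu|)$. Given their number, the points are independent with law $\mu_n/|\mu_n|$, which tends in total variation to $\mu/|\mu|$. A Poisson $(|\mu|)$ number of independent points with law $\mu/|\mu|$ is the Poisson process with intensity $\mu$. □

PROOF OF THEOREM 3.1. The residuals $Y_j-\widehat m_\pm(\tau)$ sum to zero under the kernel weights at $\tau$. Whenever the denominators are positive, this gives the identity

$$nh\Big\{\widehat m_\pm\Big(\tau+\frac zn\Big)-\widehat m_\pm(\tau)\Big\}=\frac{D_\pm(z;K,y-m_\pm)-\{\widehat m_\pm(\tau)-m_\pm\}D_\pm(z;K,1)}{\widehat f_\pm(\tau)+D_\pm(z;K,1)/(nh)}. \tag{5.3}$$

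The variable $S_\pm(0;K,\xi)/(nh)$ has mean $q_\pm+o(1)$ and variance $O(1/(nh))$. Hence $\widehat f_\pm(\tau)\to\lambda$ and $\widehat m_\pm(\tau)\to m_\pm$ in probability. By Lemma 5.1(a), each $D_\pm$ in (5.3) is $O_p(1)$ uniformly on $[-T,T]$. Therefore, uniformly on this interval,

$$\lambda\varphi_n(z)=D_+(z;K,y-m_+)-D_-(z;K,y-m_-)+o_p(1). \tag{5.4}$$

The two leading terms are linear in $K$. Write

$$K=G+\sum_{s\in\mathcal S}J_s(\cdot-s),$$

where $G$ is continuous and of bounded variation. For $\xi=y-m_\pm$ we have $q_\pm=0$. By Lemma 5.1(b), the contribution of $G$ to (5.4) is uniformly $o_p(1)$.

Next, if $t=n(X_j-\tau\mp hs)$, then

$$\pm\frac{X_j-\tau-z/n}h-s=\pm\frac{t-z}{nh}.$$

The function $J_s$ depends only on the sign of its argument. So $D_\pm(z;J_s(\cdot-s),y-m_\pm)$ is exactly the sum (3.1), with $\Pi_{n,\pm s}$ in place of $\Pi_{\pm s}$.

Two laws at total variation distance $\rho$ can be coupled to agree with probability $1-\rho$. If $\mathcal S$ is finite, Lemma 5.2 therefore gives a coupling under which, with probability tending to one, all these sums equal their Poisson counterparts throughout $[-T,T]$. This proves the theorem for finite $\mathcal S$.

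If $\mathcal S$ is infinite, take finite sets $\mathcal S_n\uparrow\mathcal S$ growing so slowly that the distance in Lemma 5.2, with $F=\mathcal S_n\cup(-\mathcal S_n)$, still tends to zero. Couple those terms. By Lemma 5.1(a) and (3.3), the remaining terms of both series have expected supremum at most $CT\sum_{s\notin\mathcal S_n}V(J_s)\to0$. □

PROOF OF COROLLARY 3.1. Fix $z\ne0$. The variable $\varphi^0(z)$ has an atom at zero and a nonzero mean, so it is neither normal nor constant. This settles the case $\mathcal S=\{0\}$, which includes the counterexample of Section 4.

In general, $\varphi(z)$ is the sum of $\varphi^0(z)$ and an independent variable. Cramér (1936) proved that if a sum of two independent variables is normal, then each is normal or constant. Hence $\varphi(z)$ is not normal. Weak convergence to a Brownian motion with drift would force a normal limit at $z$. □

The next two lemmas are needed only for Theorem 3.2.

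**LEMMA 5.3.** *Under (A1)–(A7),*

$$\sup_{z\in\mathbb R}|S_\pm(z;K,\xi)-ES_\pm(z;K,\xi)|=o_p(nh).$$

PROOF. We may take $\xi\ge0$. Fix $\gamma\in(0,1)$ and partition the line into intervals $I$ of length $\gamma h$. Put $U_I=\sum_j\xi(Y_j)1_{[X_j\in I]}$, so that $EU_I\le C\gamma nh$. By (2.1) and $e^w\le1+w+w^2e^{|w|}$,

$$E\exp\{\theta(U_I-EU_I)\}\le\exp(C\theta^2nh)$$

for all $\theta$ in a fixed neighborhood of zero. Markov's inequality gives

$$P(|U_I-EU_I|>\gamma^2nh)\le2e^{-c_\gamma nh}$$

for some $c_\gamma>0$. For large $n$, at most $n$ intervals meet $[0,1]$. Since $nh/\log n\to\infty$, with probability tending to one we have $|U_I-EU_I|\le\gamma^2nh$ for all $I$.

Any kernel window meets at most $\gamma^{-1}+2$ intervals. On each of them, replace the kernel weight by its value at one point. The oscillations of the weight over the intervals sum to at most $V(K)$. So on the event above, for every $z$,

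$$|S_\pm-ES_\pm|\le(\gamma^{-1}+2)\gamma^2nh\sup K+V(K)\max_I(U_I+EU_I)\le C\gamma nh.$$

As $\gamma$ is arbitrary, the lemma follows. □

**LEMMA 5.4.** *Under (A1)–(A7), for each $\varepsilon>0$ there is a constant $C_\varepsilon$ such that, for all $n$ and all $M>0$,*

$$P\Big(\sup_{|z|\ge M}\frac{|D_\pm(z;K,\xi)-ED_\pm(z;K,\xi)|}{|z|}>\varepsilon\Big)\le\frac{C_\varepsilon}M.$$

PROOF. As in Lemma 5.1, reduce to a monotone process $D$. By (5.2), $\mathrm{Var}\,D(z)\le C|z|$. The calculation in (5.1) also gives $|ED(z)-ED(z')|\le C|z-z'|$.

Let $\gamma\in(0,1)$ and $z_k=M(1+\gamma)^k$ for $k\ge0$. By Chebyshev's inequality, $|D(z_k)-ED(z_k)|\le\gamma z_k$ for all $k$, except on an event of probability at most

$$\sum_k\frac C{\gamma^2z_k}\le\frac C{\gamma^3M}.$$

Outside that event, for $z_k\le z\le z_{k+1}$, monotonicity gives

$$|D(z)-ED(z)|\le\gamma z_{k+1}+C(z_{k+1}-z_k)\le C\gamma z.$$

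Choose $\gamma$ small, and treat negative $z$ in the same way. □

PROOF OF THEOREM 3.2. Lemma 5.3 and (A4) give $\sup_Q|\widehat f_\pm-f|=o_p(1)$. If $x\in Q$ and $|x-\tau|>h$, both windows at $x$ lie on one side of $\tau$, where $m$ is Lipschitz. Lemma 5.3 then gives $\widehat m_\pm(x)=m(x)+o_p(1)$, and hence $\widehat\Lambda(x)=o_p(1)$, uniformly over such $x$. On the other hand $\widehat\Lambda(\tau)\to\Lambda>0$ in probability. With probability tending to one, the set (2.2) thus lies in $[\tau-h,\tau+h]$.

Now let $|z|\le nh$, and put

$$\kappa_n(z)=nh\int_0^{|z|/(nh)}K(u)\,du.$$

By (A2) and (A7), $c_0|z|\le\kappa_n(z)\le C|z|$ for some $c_0>0$.

In (5.1) with $L=K$, the function $d$ vanishes outside $[-2,2]$ and has integral zero. Replacing $q(\tau+hu)$ by $q_{\operatorname{sgn}u}$ therefore causes an error $o(1)|z|$, uniformly in $z$. For $\xi=1$, both one-sided limits equal $\lambda$. For $\xi=y-m_\pm$, they are $q_\pm=0$ and $q_\mp=\mp\lambda\Lambda$. It follows that

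$$ED_\pm(z;K,1)=o(1)|z|,$$

$$\pm ED_\pm(z;K,y-m_\pm)=-\lambda\Lambda\kappa_n(z)1_{[\pm z<0]}+o(1)|z|.$$

The denominator in (5.3) is $\widehat f_\pm(\tau+z/n)$, which equals $\lambda+o_p(1)$ uniformly for $|z|\le nh$ with $\tau+z/n\in Q$. Insert these facts and Lemma 5.4 into (5.3). With probability at least $1-C_\varepsilon/M-o(1)$,

$$\varphi_n(z)\le-\Lambda\kappa_n(z)+C\varepsilon|z|\quad\text{whenever }M\le|z|\le nh\text{ and }\tau+z/n\in Q.$$

Choose $\varepsilon$ with $C\varepsilon\le\Lambda c_0/2$. For $M>2/(\Lambda c_0)$, the right side is less than $-1$. But every point $\tau+z/n$ of (2.2) has $\varphi_n(z)\ge-1$. Hence

$$\limsup_{n\to\infty}P(n|\widehat\tau-\tau|>M)\le C_\varepsilon/M,$$

which proves the rate.

By Theorem 3.1, $\varphi_n$ is uniformly $O_p(1)$ on bounded intervals. Together with the rate, this gives $\widehat\Lambda(\widehat\tau)-\widehat\Lambda(\tau)=O_p(1/(nh))$. It remains to treat $\widehat\Lambda(\tau)$. With probability tending to one,

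$$\sqrt{nh}\{\widehat\Lambda(\tau)-\Lambda\}=\frac{A_+}{\widehat f_+(\tau)}-\frac{A_-}{\widehat f_-(\tau)},\qquad A_\pm=\frac{S_\pm(0;K,y-m_\pm)}{\sqrt{nh}}.$$

The means of $A_\pm$ are $O(h\sqrt{nh})=o(1)$, and their variances tend to $\lambda v_\pm\int K^2$. The two windows share only the point $\tau$, so the covariance is $-EA_+EA_-/n\to0$. By (2.1), the third absolute moments of the summands add up to $O((nh)^{-1/2})$. Lyapounov's theorem shows that $A_+-A_-$ converges to $N(0,\lambda(v_++v_-)\int K^2)$. Since $A_\pm=O_p(1)$ and $\widehat f_\pm(\tau)\to\lambda$ in probability, the result follows. □
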